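# Per-flow state feedback and the TCP sawtooth: a sharp gain interval for router management

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a per-flow AQM (*Active Queue Management*) designed on a fluid model still stabilizes TCP when windows are actually halved. The structured state feedback of Ariba, Gouaisbaut and Labit is applied to each session of a mean-field TCP model, with one router and heterogeneous forward and backward delays. Its offset is set so that the prescribed operating point is an equilibrium. We study linear stability at large capacity per session, for rate gains that dominate the natural damping of TCP without saturating the drop probability. The decisive quantity is a normalized ratio $\mu_i$ of queue gain to rate gain. The equilibrium is stable if $4/3<\mu_i<\pi/(3\pi-9)$ for every source, and neither constant can be improved. In this regime, stability of the fluid model is neither sufficient nor necessary for stability of the mean-field model.

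## 1 INTRODUCTION

A TCP session adds one packet to its window per round trip and halves the window after a loss. An AQM steers this sawtooth through the probability with which the router drops packets. For control design, the sawtooth is usually replaced by a delay differential equation for the mean window [2], [3], on which proportional, PI and other controllers have been built [4].

Ariba, Gouaisbaut and Labit [1] proposed a structured state feedback for sources with heterogeneous delays. The drop probability of a flow is an affine function of the queue length and of the rate of that flow, and the two gains come from a matrix inequality for the linearized fluid model. However, the rate of an individual session never stays near its mean, since it keeps sweeping a range of ratio two. A law that reacts to this rate reacts to the sawtooth, which the fluid model has averaged out. We therefore ask: *which gains stabilize the sawteeth themselves?*

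Models that keep the whole distribution of windows have been developed for drop probabilities common to all the sessions of a class [5], [6], [7]. Reynier [8] derives from such a model a stability condition for RED, assuming that perturbations only translate the distribution. Discrepancies between fluid and simulated stability regions are reported in [9], and synchronization between groups of flows, each described by a fluid equation, is analysed in [10]. Per-flow index and threshold policies have been studied from the viewpoint of optimal control [11], [12]. To our knowledge, the stability of the window distribution under a feedback on both rate and queue has not been determined.

In this paper the mean-field equation is linearized without any closure assumption. Let $k_{1i}$ and $k_{2i}$ be the rate and queue gains of source $i$, $x_i$ its prescribed mean rate per session, $\tau_i$ its round trip time (RTT), and $C$ the link capacity. Set
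$$\mu_i=\frac{k_{2i}\,C\,\tau_i}{k_{1i}\,x_i}.$$
We work at large capacity per session, with $\bar p_i\ll k_{1i}x_i\ll1$, where $\bar p_i$ is the equilibrium drop probability of the fluid model. We prove linear stability whenever all the $\mu_i$ lie strictly between $4/3$ and $\pi/(3\pi-9)\approx7.396$, whatever the number of sources, their delays and their shares. Apart from explicit degenerate cases, one source below $4/3$ destabilizes the router, however small its share. Above the upper bound, two sources suffice to build an unstable network.

Linearizing a population density around an asynchronous state is a classical approach for neural oscillators [13]. Confining the response of every source to a common half-plane is an idea from scalable congestion control [14]. The main work here is to find the optimal half-plane, uniformly over the harmonics of the sawtooth.

Section 2 sets up the model and its characteristic equation. Section 3 determines the admissible gains. Section 4 compares them with the fluid predictions and with the numerical example of [1].

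## 2 NETWORK DYNAMICS

A router with queue length $b(t)$ serves $N$ sources. Source $i$ carries $\eta_i$ sessions, with propagation time $T_i>0$ and RTT $R_i(t)=T_i+b(t)/C$. The designer prescribes a queue length $b_0>0$ and mean rates $x_i>0$ with $\sum_i\eta_ix_i=C$. The nominal RTT $\tau_i=T_i+b_0/C$ splits into a forward delay $\tau_i^f\ge0$ and a backward delay $\tau_i^b>0$. A session of source $i$ with rate $x$ has its packets dropped with probability
$$p_i(x,b)=\operatorname{sat}\big(o_i+k_{1i}(x-x_i)+k_{2i}(b-b_0)\big),\tag{1}$$
where sat is the projection onto $[0,1]$. This is the law of [1], with an offset $o_i$ to be fixed below.

Let $n_i(t,w)$ be the probability density of the windows of source $i$, and $\overline W_i(t)$ its mean. With $\Gamma[h](w)=2h(2w)-h(w)$, the model is
$$\begin{aligned}
&\partial_tn_i+\frac{\partial_wn_i}{R_i(t)}=\Gamma[\Lambda_in_i],\qquad n_i(t,0)=0,\\
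&\Lambda_i(t,w)=X\,p_i\big(X,b(t-\tau_i^b)\big),\qquad X=\frac{(w-1)_+}{R_i(t-\tau_i)},\\
&\dot b(t)=-C+\sum_i\eta_i\frac{\overline W_i(t-\tau_i^f)}{R_i(t-\tau_i^f)}.
\end{aligned}\tag{2}$$
As in [1], delays are frozen when they appear as arguments.

**Remark 1.** The first equation is of the type introduced in [5]. The window one round trip earlier is represented by $w-1$, its value for a session that has not been halved in the meantime. Thus a session is not penalized again for the rate it had before a halving. We take (2) as our model and do not derive it from a finite population. The feedback acts on the rate of each session, as happens when flows are measured individually or when the AQM is emulated at the end hosts.

Put
$$\rho_i=\frac{\eta_ix_i}{C},\qquad c_i=\frac{\rho_i}{\tau_i},\qquad \gamma_i=\mu_i-\frac43,\qquad \bar p_i=\frac{2}{2+x_i^2\tau_i^2}.$$
We let a parameter $L$, proportional to the capacity per session, tend to infinity. The quantities $x_i/L$, $\rho_i$, $T_i$, $b_0/C$, $\tau_i^f$ and $\mu_i>0$ stay fixed, and the rate gains satisfy
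$$k_{1i}x_i\to0,\qquad k_{1i}x_i/\bar p_i\to+\infty.\tag{A}$$
The second condition says that the rate feedback dominates the natural damping of the fluid equation. Both hold for $k_{1i}=\kappa\bar p_i\tau_i$ with any constant $\kappa>0$, which is the scaling on which the fluid model has its stability boundary (Section 4). Below, $j^2=-1$, and $c,c'$ denote constants independent of $L$.

We now fix one source and omit its index. Write the offset as $o=k_1\big(x-(\theta-1)/\tau\big)$, with $\theta\in[x\tau/2,2x\tau]$. At $b=b_0$, drops then start at the window $\theta$. Define
$$v=w/\theta,\qquad \epsilon=1/\theta,\qquad \sigma^2=\tau/(k_1\theta^3).$$
Assumption (A) means that $\sigma\to0$ and $\epsilon/\sigma\to0$. With $\theta\tau$ as time unit, $v$ grows at unit speed and is halved at rate
$$B(v)=(v-\epsilon)\min\{(v-1)_+/\sigma^2,\ \epsilon^{-2}\}.$$

A session crossing $v=1$ is next halved at $1+\sigma Y$, where $Y$ has the nondecreasing hazard rate $(1-\epsilon+\sigma y)\min\{y,\sigma/\epsilon^2\}$. This rate tends to $y$. Hence $S(y)=\mathbb P(Y>y)$ satisfies
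$$S(y)\le ce^{-5y},\qquad S(y+y')\le S(y)S(y'),\tag{3}$$
and the density of $Y$ converges in $L^1$ to the density $ye^{-y^2/2}$ of a Rayleigh variable $Y_*$.

For a function $h$ on $(1,\infty)$, let $\|h\|_\alpha=\int_1^\infty|h(v)|e^{\alpha(v-1)/\sigma}dv$, with $\alpha\in\{1,2\}$. Both the equilibrium and the linearization lead to the equation
$$z\nu+\nu'=\Gamma[J],\qquad J=B\nu+g,\tag{4}$$
where $g$ vanishes on $(0,1)$. Call $\nu$ *admissible* if it is locally absolutely continuous, $\nu(0)=0$, $\int(1+v)^2|\nu|<\infty$ and $\int\nu=0$.

**Lemma 1.** *For large $L$, the following hold uniformly in $\theta$.*

*(i) There is a unique stationary density $\bar n$. Its mean $\bar v$ tends to $3/4$, and $\bar n(1+\sigma y)\to2e^{-y^2/2}$ in $L^1((0,\infty),e^{2y}dy)$.*

*(ii) If $\operatorname{Re}z\ge0$ and $\|g\|_1<\infty$, then (4) has exactly one admissible solution.*

*Proof.* Let $\operatorname{Re}z\ge-2$. We first solve (4) on $(0,1)$ and on $(1,\infty)$ separately, prescribing $\nu(0)=0$ and $\nu(1+)=a$. With $\Sigma(v',v)=\exp\big(-z(v-v')-\int_{v'}^vB\big)$, this gives $\nu=0$ on $(0,1/2]$ and
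$$\begin{aligned}
\nu(v)&=\int_1^{2v}e^{-z(v-v'/2)}J(v')\,dv', &&1/2<v<1,\\
\nu(v)&=a\Sigma(1,v)+\int_1^v\Sigma(v',v)\,[2J(2v')-g(v')]\,dv', &&v>1.
\end{aligned}\tag{5}$$
Therefore $J=J^\circ+\mathcal TJ$, where
$$J^\circ=aB\Sigma(1,\cdot)+g-B\int_1^{\cdot}\Sigma(v',\cdot)g(v')\,dv',\qquad \mathcal TJ=B\int_1^{\cdot}\Sigma(v',\cdot)\,2J(2v')\,dv'.$$
By (3), the integral $\int_{v'}^\infty B(v)|\Sigma(v',v)|e^{\alpha(v-v')/\sigma}dv$ is at most $c$. Without the factor $B$ it is at most $c\sigma$. Hence
$$\|\mathcal TJ\|_\alpha\le c\int_2^\infty|J(v)|e^{\alpha(v/2-1)/\sigma}dv\le ce^{-1/\sigma}\|J\|_\alpha.\tag{6}$$
The series $J=\sum_{n\ge0}\mathcal T^nJ^\circ$ thus converges, and its sum is holomorphic in $z$. For $\operatorname{Re}z\ge0$ we also have
$$\int v|\mathcal TJ|\le\int_2^\infty(v/2+c\sigma)|J|\le\tfrac34\int v|J|.$$
Since $B$ grows at most linearly, there is no other solution with $\int(1+v)^2|\nu|<\infty$.

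Write $\nu=a\nu_0+\nu_1$ and $J=aJ_0+J_1$, where the subscripts $0$ and $1$ refer to the data $(a,g)=(1,0)$ and $(0,g)$. Put $\Phi(z)=\nu_0(1-)$ and $D(z)=\int\nu_0$. Integrating (4) gives
$$z\int\nu=\nu(1+)-\nu(1-),\qquad\text{so that}\qquad zD=1-\Phi.\tag{7}$$
At $z=0$, all the terms of the series for $\nu_0$ are nonnegative, so $D(0)>0$ and $\Phi(0)=1$. For $\operatorname{Re}z\ge0$, each term of $\Phi(z)$ is bounded in modulus by its value at $0$. The bound is strict for the first term when $z\ne0$, since that term is the Laplace transform of a positive density. Thus $D\neq0$ on the closed right half-plane. The condition $\int\nu=0$ then determines $a=-D^{-1}\int\nu_1$, and (7) makes $\nu$ continuous at $1$. This proves (ii).

For (i), take $z=0$ and $\bar n=\nu_0/D(0)$. By (5) and (6), $\nu_0$ is bounded on $(1/2,1)$ and tends to $1$ there. Moreover, $\nu_0(1+\sigma y)-S(y)\to0$ in $L^1(e^{2y}dy)$. Hence $D(0)\to1/2$ and $\int v\nu_0\to3/8$. ∎

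The series depends continuously on $\theta$. We can therefore choose $\theta$ with $\theta\bar v=x\tau$, and any such choice satisfies $\theta\sim\frac43x\tau$. **From now on the offsets are chosen in this way**, so that the prescribed rates and $b_0$ form an equilibrium of (2).

**Remark 2.** The offset $o=\bar p$ of the fluid design gives $\theta\sim x\tau$. At $b=b_0$ it delivers asymptotically only three quarters of the prescribed rate.

Now perturb $b/C$ by $\tau e^{st}$ and the density by $\nu(v)e^{st}$, to first order, and put $z=\theta\tau s$. The identity $\bar n'=\Gamma[B\bar n]$ lets us move the perturbation of the drift to the right-hand side. We obtain (4) with $g=\beta\bar n$, where
$$\beta(v)=B(v)(1-e^{-s\tau})+\frac{v-\epsilon}{\sigma^2}\,\mathbf 1_{\{0<v-1<\sigma^2/\epsilon^2\}}\big(\mu\bar v\,e^{-s\tau^b}-(v-\epsilon)e^{-s\tau}\big).$$
It is convenient to absorb the forward delay and the normalization into the forcing. We take
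$$g(v)=e^{-s\tau^f}\beta(v)\bar n(v)/\bar v=:2\sigma^{-2}\psi_z\big((v-1)/\sigma\big),\qquad K=-\int v\nu,$$
with $\nu$ the admissible solution of (4). The formula $a=-D^{-1}\int\nu_1$ defines $K$ as a holomorphic function wherever $\operatorname{Re}z>-2$ and $D\neq0$.

We have $|\sigma^2\beta(1+\sigma y)|\le c(1+y)^2$ and $s\tau=\epsilon z$. At $z=0$, $\sigma^2\beta(1+\sigma y)\to\frac34\mu-1$. So Lemma 1 gives, in the norm of $L^1(e^ydy)$ and for $\operatorname{Re}z\ge-2$,
$$\|\psi_z\|\le c,\qquad\|\psi_z-\psi_0\|\le c\epsilon|z|,\qquad\psi_0\text{ is real},\qquad\psi_0\to\gamma e^{-y^2/2}.\tag{8}$$

The equilibrium is called *stable* if the linearization of (2) has no nonzero solution proportional to $e^{st}$ with $\operatorname{Re}s\ge0$ and admissible density perturbations. This is the spectral notion used in [1]. By Lemma 1(ii), such a solution must perturb the queue. The last equation of (2) then shows that it exists exactly when
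$$F(s):=s+\sum_ic_i\big(e^{-s\tau_i^f}+K_i(\theta_i\tau_is)\big)=0.\tag{9}$$

## 3 STABILIZATION: ADMISSIBLE GAINS OF THE AQM

The response $K$ of a source has sharp resonances at the harmonics of its sawtooth, and their number grows with $L$. We first describe $K$ at all frequencies, then bound its real part, and finally return to (9). Set $\xi=\sigma z$ and
$$\varphi(u)=\mathbb Ee^{-juY_*},\qquad G(u)=\frac{1-\operatorname{Re}\varphi(u)}{u^2},\qquad A(u)=\mathbb E\int_0^{Y_*}(Y_*-t)e^{-2jut}dt.$$
Then $\operatorname{Re}A(u)=G(2u)$ and $A(0)=G(0)=1$. The two limiting responses are
$$\Psi(u,\zeta)=A(u)+\frac{G(u)\varphi(2u)\,\zeta}{2(1-\varphi(u)\zeta)},\qquad H(z)=\Psi(0,e^{-z/2})-\frac1z=\frac34+\frac14\coth\frac z4-\frac1z.$$

**Lemma 2.** *(i) For large $L$, $|K|\le c/|\xi|$ whenever $\operatorname{Re}z\ge0$ and $|\xi|\ge c'$.*

*(ii) Let $z$ vary with $L$, with $|z|\ge1$ and $\operatorname{Re}z\ge-1$ bounded above. If $\xi\to2ju$ with $u\geq0$, $e^{-z/2}\to\zeta$ and $\varphi(u)\zeta\ne1$, then $K+\gamma/z\to\gamma\Psi(u,\zeta)$.*

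*(iii) $K\to\gamma H$ uniformly on $|z|\le1$ and locally uniformly on $\operatorname{Re}z>0$.*

*Proof.* Multiplying (4) by $v$, integrating, and using (7), we get for $z\neq0$
$$K=\frac1{2z}\Big(\frac{\nu_1(1-)}{1-\Phi}\int vJ_0+\int vJ_1\Big).\tag{10}$$
By (6) and (8), $\|J_0\|_1\le c$ and $\|J_1\|_1\le c/\sigma$. On $\operatorname{Re}z\ge0$ we have $|\nu_1(1-)|\le\|J_1\|_1$ and, uniformly, $|\Phi|\le|\mathbb Ee^{-\xi Y_*/2}|+o(1)$. The Riemann–Lebesgue lemma gives $|\Phi|\le1/2$ for $|\xi|\ge c'$, which proves (i).

For (ii), write
$$\langle\phi\rangle=\int_0^\infty\psi_z(y)\,\mathbb E[\phi(y,Y)\mid Y>y]\,dy.$$
A test function $\phi$ of $y=(v-1)/\sigma$ integrates against the leading terms of $J_0$ and $J_1$ as follows:
$$\int\phi J_0^\circ=\mathbb E\big[e^{-\xi Y}\phi(Y)\big],\qquad\int\phi J_1^\circ=\frac2\sigma\big\langle\phi(y)-e^{-\xi(Y-y)}\phi(Y)\big\rangle.$$
In (10) we need $\phi=1+\sigma y$. By (5), we also need $\phi=e^{-z/2+\xi y/2}\mathbf 1_{\{y<1/\sigma\}}$. Dropping the higher terms of the series, and this indicator, costs $O(\sigma^{-1}e^{-1/(2\sigma)})$, which is $O(\sigma^3)$. Hence
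$$K=U-\frac{\langle Y-y\rangle}{z}+\frac{e^{-z/2}VZ}{2(1-\Phi)},\tag{11}$$
where, each up to an error $O(\sigma^3)$ uniform in $z$,
$$\begin{aligned}
U&=\Big\langle(1+\sigma Y)\int_0^{Y-y}e^{-\xi t}dt\Big\rangle,& V&=\Big\langle\int_0^{Y-y}e^{\xi(y-t)/2}dt\Big\rangle,\\
Z&=\mathbb E\big[(1+\sigma Y)e^{-\xi Y}\big],&\Phi&=e^{-z/2}\,\mathbb Ee^{-\xi Y/2}.
\end{aligned}\tag{12}$$
If $\xi$ is bounded, then $\epsilon|z|=(\epsilon/\sigma)|\xi|\to0$. By (3) and (8), $\psi_z$ may then be replaced by $\gamma S$, which turns $\langle\phi\rangle$ into $\gamma\,\mathbb E\int_0^Y\phi(y,Y)dy$. Passing to the limit gives
$$U\to\gamma A(u),\quad\langle Y-y\rangle\to\gamma,\quad V\to\gamma G(u),\quad Z\to\varphi(2u),\quad\Phi\to\zeta\varphi(u).$$
This proves (ii).

Taking $u=0$ proves (iii) for $|z|\ge1$, including on the circle $|z|=1$. On that circle $D\to(1-e^{-z/2})/z$, a function with no zero in the unit disc. The maximum principle, applied to $D$ and then to $K$, extends the convergence to the disc. ∎

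The size of the gain interval comes from an inequality for the Rayleigh law. Put
$$d=4-\pi,\qquad m=\sqrt{\pi/2},\qquad h_0=\frac{1-d}{d}=\frac{\pi-3}{4-\pi}.$$
Then $\mathbb EY_*=m$ and $\operatorname{Var}Y_*=d/2$. The map $\omega\mapsto\omega/(1-\omega)$ sends $|\omega|\le r<1$ onto the disc of centre $r^2/(1-r^2)$ and radius $r/(1-r^2)$. Therefore
$$\min_{|\omega|\le r}\operatorname{Re}\frac{\chi\omega}{1-\omega}=-|\chi|\,r\,Q(r,\arg\chi),\qquad Q(r,\Delta)=\frac1{1+r}+\frac{r(1-\cos\Delta)}{1-r^2}.\tag{13}$$
We also note that, as $u\to0$,
$$1-r^2\sim du^2/2\ \text{ and }\ |\Delta|\sim mu\quad\Longrightarrow\quad Q(r,\Delta)\to\frac12+\frac{\pi}{2d}=\frac2d.\tag{14}$$

**Lemma 3.** *For every $u>0$, $\min_{|\zeta|\le1}\operatorname{Re}\Psi(u,\zeta)\ge-h_0$. This minimum tends to $-h_0$ as $u\to0$.*

*Proof.* Let $r(u)=|\varphi(u)|$ and $\Pi(u)=G(u)r(2u)$. Let $\Delta(u)$ be the decrease of $\arg\varphi$ between $u$ and $2u$. By (13),
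$$\min_{|\zeta|\le1}\operatorname{Re}\Psi(u,\zeta)=G(2u)-\tfrac12\,\Pi(u)\,Q(r(u),\Delta(u)).$$
The limit follows from (14). For the bound, it suffices to prove
$$Q(r(u),\Delta(u))\le2/d\qquad\text{and}\qquad\Pi(u)\le d\,G(2u)+1-d.\tag{15}$$

*Integral formulas.* Put $E_t=e^{-u^2(1-t^2)/2}$. The sine and cosine transforms of the Gaussian give
$$\varphi(u)=1-u^2G(u)-jmuE_0,\qquad G(u)=\int_0^1E_t\,dt=\sum_{n\ge0}\frac{(-u^2)^n}{(2n+1)!!}.$$
Since $(uG)'=1-u^2G$, differentiation yields $(\arg\varphi)'=-mE_0/r^2$. Next,
$$\Big(\int_0^ue^{t^2/2}dt\Big)^2=2\int_0^1\frac{e^{u^2(1+t^2)/2}-1}{1+t^2}\,dt,$$
because both sides vanish at $0$ and have the same derivative. It follows that $u^2G^2+m^2E_0^2=2\int_0^1E_t(1+t^2)^{-1}dt$. Consequently,
$$r^2=1-\int_0^1\frac{2t}{1+t^2}\,\partial_tE_t\,dt=\int_0^1\varpi(t)E_t\,dt,\qquad\varpi(t)=\frac{2(1-t^2)}{(1+t^2)^2}.\tag{16}$$
This is a formula of Nicholson type, cf. [15]. The function $\varpi$ is a decreasing probability density with $\int_0^1(1-t^2)\varpi=d$. As $E_t=E_0^{1-t^2}$, Jensen's inequality and the convexity of the exponential give
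$$E_0^{\,d}\le r^2\le1-d(1-E_0).\tag{17}$$

*First inequality of (15).* By (16), $r^2/E_0$ increases with $u$, so $0\le\Delta\le muE_0/r^2$. Using $u^2=-2\log E_0\le2(1-E_0)E_0^{-1/2}$ and then (17), we find
$$1-\cos\Delta\le\frac\pi2(1-E_0)E_0^{3/2}r^{-4}\le\frac{\pi}{2d}(1-r^2)\,r^{3/d-4}.$$
With $\vartheta=3/d-3\in(0.49,0.5)$, it follows that
$$Q\le\frac1{1+r}+\frac{\pi}{2d}r^{\vartheta}\le\frac12+\frac{1-r}2+\frac\pi{2d}\big(1-\vartheta(1-r)\big)\le\frac2d,$$
since $\pi\vartheta/(2d)>1/2$.

*Second inequality of (15).* Let $u_0=\sqrt3/2$. The alternating series gives $G(u_0)<0.784$ and $0.409<G(2u_0)<0.41$. Hence $r(2u_0)^2<0.23^2+\frac{3\pi}2e^{-3}<0.288$, and
$$\Pi(u_0)^2<0.178<e^{-2d}.$$
The functions $G$ and $r^2$ are Laplace transforms of positive measures in the variable $u^2$, so $\log\Pi$ is convex in $u^2$. Also $\Pi(0)=1$, and $G(2u)\ge e^{-4u^2/3}$ by Jensen's inequality. For $u\le u_0$ we obtain
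$$\Pi(u)\le e^{-4du^2/3}\le G(2u)^d\le d\,G(2u)+1-d.$$

The ratio $r^2/G$ is the mean of $\varpi$ under the density proportional to $e^{u^2t^2/2}$ on $[0,1]$. Its derivative in $u^2$ is the covariance of $\varpi$ with $t^2/2$, which is negative. As $G$ also decreases, for $u\ge u_0$ we have
$$\frac{\Pi(u)^2}{G(2u)}\le\frac{0.178}{0.409}<0.48<4d(1-d).$$
The inequality of arithmetic and geometric means gives $\Pi(u)\le d\,G(2u)+1-d$ again. ∎

**Lemma 4.** *If $\gamma>0$, then $\liminf_{L\to\infty}\ \inf_{\operatorname{Re}z\ge0}\operatorname{Re}K\ge-\gamma h_0$.*

*Proof.* The function $K$ is holomorphic on the closed right half-plane, and vanishes at infinity by Lemma 2(i). By the minimum principle and conjugation, it is enough to consider sequences $z=j\omega$ with $\omega\ge0$. Put $u=\sigma\omega/2$. After passing to a subsequence, one of four cases occurs.

1. If $\omega\le1$, then $\operatorname{Re}K\to3\gamma/4$ by Lemma 2(iii).
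2. If $u\to\infty$, then $K\to0$ by Lemma 2(i).
3. If $u$ has a finite positive limit, we may assume that $e^{-z/2}$ converges, and Lemmas 2(ii) and 3 apply.
4. Otherwise $\omega\ge1$ and $u\to0$.

The last case contains the sharp resonances. There $u\ge\sigma/2$, so the errors in (12) are $o(u^2)$. Moreover $\|\psi_z-\psi_0\|=o(u)$ by (8). In (11), $U\to\gamma$ and $\operatorname{Re}(\langle Y-y\rangle/z)\to0$. Writing $\langle\cdot\rangle_0$ for the real bracket built on $\psi_0$, we have
$$V=\langle Y-y\rangle_0+ju\Big\langle\int_0^{Y-y}(y-t)\,dt\Big\rangle_0+o(u).$$
The first bracket tends to $\gamma$. The second tends to the expectation of $\gamma\iint(y-t)\,dt\,dy$ over the triangle $\{y,t>0,\ y+t<Y_*\}$, which is zero by symmetry. Thus $\arg V=o(u)$. From (12) we also get
$$\arg Z=-2mu+o(u),\qquad\arg(e^{z/2}\Phi)=-mu+o(u),\qquad1-|\Phi|^2\sim du^2/2.$$
The last term of (11) equals $\chi\Phi/(1-\Phi)$ with $\chi=VZ/(2e^{z/2}\Phi)$. Here $|\chi|\to\gamma/2$ and $\arg\chi\sim-mu$. By (13) and (14), $\liminf\operatorname{Re}K\ge\gamma-\gamma/d=-\gamma h_0$. ∎

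Observe that $0<\gamma h_0<1$ if and only if $4/3<\mu<\mu^*$, where
$$\mu^*=\frac43+\frac1{h_0}=\frac{\pi}{3\pi-9}.$$
We arrive at the main result.

**Theorem 1.** *Consider (1)–(2) with the scaling and offsets of Section 2, under assumption (A).*

*(a) If $4/3<\mu_i<\mu^*$ for every $i$, the equilibrium is stable for all large $L$.*

*(b) Suppose that $\mu_l<4/3$ for some $l$. Suppose also that $\sum_ic_i(\mu_i-1/3)\ne0$, and that no source with $\mu_i>4/3$ has $x_i\tau_i^2$ equal to an integer multiple of $x_l\tau_l^2$. Then, for all large $L$, (9) has a root with positive real part.*

*(c) For any $\mu_1>\mu^*$ and $\mu_2>4/3$, there are two sources with equal RTT, and gains satisfying (A) with these ratios, for which (9) has a root with positive real part for all large $L$.*

*Proof of (a).* Choose $\delta>0$ such that $\operatorname{Re}e^{-s\tau_i^f}>(1+\gamma_ih_0)/2$ for $|s|\le\delta$ and all $i$. For $\operatorname{Re}s\ge0$ and $|s|\le\delta$, Lemma 4 gives
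$$\operatorname{Re}F(s)\ge\tfrac12\sum_ic_i(1-\gamma_ih_0)-o(1)>0.$$
For $\operatorname{Re}s\ge0$ and $|s|\ge\delta$, we have $|\xi_i|\ge(\sigma_i/\epsilon_i)\tau_i\delta\to\infty$. By Lemma 2(i), $F$ converges uniformly there to $F_\infty(s)=s+\sum_ic_ie^{-s\tau_i^f}$.

A zero of $F_\infty$ with $\operatorname{Re}s\ge0$ would satisfy $|\operatorname{Im}s|\le|\operatorname{Im}s|\sum_ic_i\tau_i^f$. Since $\sum_ic_i\tau_i^f<\sum_i\rho_i=1$, it would be real, which is impossible. As $|F_\infty|\to\infty$ at infinity in this half-plane, $F_\infty$ is bounded away from zero there. So $F$ has no zero in it for large $L$.

*Proof of (b).* Let $P_i=2x_i\tau_i^2/(3L)$, so that $LP_i$ is asymptotically the sawtooth period of source $i$. By Lemma 2(iii), $F(\lambda/L)$ converges locally uniformly on $\operatorname{Re}\lambda>0$ to
$$F_0(\lambda)=a_0+\sum_ic_i\gamma_i\Big(\frac14\coth\frac{P_i\lambda}2-\frac1{2P_i\lambda}\Big),\qquad a_0=\frac34\sum_ic_i\mu_i>0.$$
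By Hurwitz's theorem, it suffices to find a zero of $F_0$ with positive real part. Suppose there is none.

On the imaginary axis, $\operatorname{Re}F_0=a_0$ away from the poles. Hence $f=1-2a_0/F_0$ is holomorphic on the closed right half-plane, with $|f|=1$ on the axis. We claim that $f$ is bounded.

As $\operatorname{Re}\lambda\to\infty$, $F_0$ tends uniformly to $\sum_ic_i(\mu_i-1/3)\ne0$. So $f$ is bounded on a half-plane $\operatorname{Re}\lambda\ge\lambda_0$. The function $F_0(\lambda)\prod_i(1-e^{-P_i\lambda})$ is entire, nonzero and of order at most one. By the minimum modulus theorem [16, §8.7], its modulus exceeds $e^{-|\lambda|^2}$ on arbitrarily large circles centred at $0$. On the right halves of these circles, $|f|\le ce^{|\lambda|^2}$. Apply the maximum principle to $f(\lambda)e^{-\delta\lambda^4}$ in the strip $0\le\operatorname{Re}\lambda\le\lambda_0$ cut off by these circles. Letting the radius grow and then $\delta\downarrow0$ proves the claim.

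A bounded holomorphic function on a half-plane obeys the maximum principle. Hence $|f|\le1$, that is, $\operatorname{Re}F_0\ge a_0$ for $\operatorname{Re}\lambda>0$. But at $2\pi j/P_l$ the residue of $F_0$ is the sum of $c_i\gamma_i/(2P_i)$ over those $i$ for which $P_i/P_l$ is an integer. By hypothesis this sum is negative. Thus $\operatorname{Re}F_0(2\pi j/P_l+t)\to-\infty$ as $t\downarrow0$, a contradiction.

*Proof of (c).* Since $\gamma_1h_0>1$, Lemma 3 provides $u>0$ and $\zeta_1$ with $0<|\zeta_1|<1$ such that $\operatorname{Re}(1+\gamma_1\Psi(u,\zeta_1))<0$. The map
$$\zeta\mapsto1+\gamma_2\Psi(0,\zeta)=\frac34\mu_2+\frac{\gamma_2}4\,\frac{1+\zeta}{1-\zeta}$$
sends the open unit disc bijectively onto the half-plane of real part greater than $3\mu_2/4$. For large $\rho_1/\rho_2$, there is therefore a point $\zeta_2$ of the open disc with
$$\rho_1\big(1+\gamma_1\Psi(u,\zeta_1)\big)+\rho_2\big(1+\gamma_2\Psi(0,\zeta_2)\big)=0.\tag{18}$$
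It depends continuously on $\rho_1/\rho_2$, and tends to $1$ as this ratio grows. We may thus fix the shares so that the numbers $P_i=-\log|\zeta_i|$ are finite and $P_2/P_1$ is irrational. Take a common RTT $\tau$, rates $x_i=3P_iL/(2\tau^2)$, and gains $k_{11}=L^{-5/2}$, $k_{12}=L^{-2}$. Then (A) holds and $\sigma_2/\sigma_1\to0$.

Put $P_{i,L}=\theta_i\tau/(2L)$, which tends to $P_i$. By Kronecker's theorem, for each $\delta>0$ a finite segment of the curve $t\mapsto(e^{-jtP_1},e^{-jtP_2})$ is $\delta$-dense in the torus. For large $L$, every segment of the same length of the curve with frequencies $P_{i,L}$ is then $2\delta$-dense. Letting $\delta\to0$ slowly, we find numbers $\Omega_L$ with
$$\sigma_1P_{1,L}\Omega_L\to u,\qquad e^{-j\Omega_LP_{i,L}}\to\zeta_i/|\zeta_i|\quad(i=1,2).$$
Note that $\Omega_L\to\infty$ and $\Omega_L/L\to0$. By Lemma 2(ii), with $u_1=u$ and $u_2=0$,
$$F\Big(\frac{j\Omega_L+\lambda}{L}\Big)\to\sum_{i=1}^2c_i\Big(1+\gamma_i\Psi\big(u_i,\zeta_ie^{(1-\lambda)P_i}\big)\Big)$$
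locally uniformly on $\operatorname{Re}\lambda>0$. The limit vanishes at $\lambda=1$ by (18). It is not identically zero, since its real part tends to $\sum_ic_i(1+\gamma_iG(2u_i))>0$ as $\lambda\to+\infty$. Hurwitz's theorem completes the proof. ∎

**Remark 3.** The lower constant has a direct interpretation. If the queueing delay rises by $\delta q$, the window at which drops start moves by about $(4/3-\mu_i)x_i\,\delta q$. The condition $\mu_i>4/3$ asks that a longer queue lower this window. The upper constant has a different origin. The random overshoot of the threshold both damps the harmonics of the sawtooth and shifts their phase, and $h_0$ measures the balance between the two effects.

## 4 COMPARISON WITH THE FLUID MODEL AND NUMERICAL EXAMPLE

In the fluid model of [1], the window of a session of source $i$ obeys
$$\dot W=\frac{W(t-\tau_i)}{R_i(t-\tau_i)}\Big(\frac{1-p}{W}-\frac{Wp}2\Big),$$
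where $p$ is given by (1) with offset $\bar p_i$, evaluated at the rate $W(t-\tau_i)/R_i(t-\tau_i)$ and the queue $b(t-\tau_i^b)$. We give each session its own equation, since the feedback acts on each session. With $k_{1i}=\kappa\bar p_i\tau_i$ and $q=b/C$, the linearization is
$$\tau_i\,\delta\dot W=-x_i\tau_i\bar p_i\,\delta W-\kappa\,\delta W(t-\tau_i)-\kappa x_i\big[\mu_i\,\delta q(t-\tau_i^b)-\delta q(t-\tau_i)\big].\tag{19}$$

**Corollary 1.** *Let $k_{1i}=\kappa\bar p_i\tau_i$ for all $i$, with $\kappa$ fixed. Compare the two models at the same operating point, each with its own equilibrium offset.*

*(i) If $0<\kappa<\pi/2$, and $\mu_i=1$ and $\tau_i^f=0$ for all $i$, then the fluid model is stable for every $L$, while (2) is unstable for large $L$.*

*(ii) If $\kappa>\pi/2$, $\mu_i=2$ for all $i$, and some source has at least two sessions, then for large $L$ the fluid model is unstable, while (2) is stable.*

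*Proof.* The claims about (2) follow from Theorem 1(b) and (a). Recall [17] that $z+\alpha+\kappa e^{-z}$ has all its zeros in the open left half-plane if $\alpha\ge0$ and $0<\kappa<\pi/2$. It has a zero in the open right half-plane if $\kappa>\pi/2$ and $\alpha$ is small.

In (i), the bracket in (19) vanishes. The windows therefore obey stable scalar equations, and they drive the stable equation $\delta\dot q=-\sum_ic_i\,\delta q$. In (ii), the difference between two windows of the same source obeys (19) without the bracket, and $x_i\tau_i\bar p_i\to0$. ∎

The instability in (i) is substantial on the time scale of the sawtooth. For one source with $\mu>1/3$ and $\mu\ne4/3$, Rouché's theorem shows that $F_0$ has zeros along the high harmonics with
$$e^{P\lambda}\to\frac{3\mu+2}{6\mu-2}.$$
For $\mu=1$, these modes grow by a factor close to $5/4$ in each period, although the fluid model predicts exponential decay.

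Consider finally the example of [1], where $C=2500$ pkt/s and $x_i=83.33$ pkt/s. Its first source has a negative rate gain and lies outside our hypotheses. For the other two, the published gains and drop probabilities give the following values.

| Source | $\tau_i$ (ms) | $10^3k_{1i}$ | $10^3k_{2i}$ | $k_{1i}x_i$ | $k_{1i}x_i/\bar p_i$ | $\mu_i$ | Interval of Theorem 1(a) for $10^3k_{2i}$ |
|---|---|---|---|---|---|---|---|
| 2 | 250 | 0.61 | 0.13 | 0.051 | 15 | 1.60 | (0.108, 0.602) |
| 3 | 350 | 0.76 | 0.08 | 0.063 | 36 | 1.11 | (0.097, 0.535) |

Both sources have small $k_{1i}x_i$ and large $k_{1i}x_i/\bar p_i$, as in (A), and their ratios fall on opposite sides of $4/3$. Theorem 1 is asymptotic, so it does not decide the stability of this particular network or contradict the simulations of [1]. It shows that the ratio of source 3 is not safe to keep as the capacity per session grows. The remedy is a local linear constraint on $(k_{1i},k_{2i})$, which can be appended to the matrix inequality of [1].

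## 5 CONCLUSION

The structured state feedback of [1] has been analysed on a model that retains the TCP sawtooth. At large capacity per session, under (A) and with equilibrium offsets, linear stability holds for all delays and shares when every gain ratio lies in $(4/3,\ \pi/(3\pi-9))$. Neither end of this interval can be moved outward. Each source can check the condition from its own parameters and the link capacity, and the condition differs from the one given by the fluid model. The two endpoints, an explicit capacity beyond which the criterion applies, and nonlinear stability remain open.
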